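# First-Order Methods with Inexact Oracle in Normed Spaces: Optimal Complexity and an Error Barrier in the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devolder, Glineur and Nesterov showed that, in a Euclidean space, a method using a $(\delta,L,\mu)$-oracle must trade speed against accuracy, and that a slow method always reaches an accuracy of order $\delta$. We determine what happens in other norms. Complexity means the number of oracle calls, in the worst case over the dimension, the closed convex feasible set and the norm within a given class. We assume that $\delta>0$, that $\kappa=L/\mu\ge256$, and that the target accuracy $\epsilon$ lies between $8\delta$ and a quarter of the initial gap $\Delta$.

For arbitrary norms there is a barrier at $\epsilon\asymp\sqrt\kappa\,\delta$. Below it, no dimension-independent number of calls is sufficient, even for randomized methods. Above it, the complexity is $\Theta(\kappa\ln(\Delta/\epsilon)+\kappa^2\delta/\epsilon)$.

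For norms satisfying Clarkson's inequality with exponent $2\le p<\infty$, the complexity is, up to factors depending only on $p$,
$$\kappa^{\frac p{p+2}}\ln\frac\Delta\epsilon+\min\Big\{t^{p/2},\ \kappa t\,\max(1,t/\sqrt\kappa)^{p-2}\Big\},\qquad t=\frac{\kappa\delta}\epsilon .$$
The second term is already necessary for quadratic functions on polytopes in $\ell_p$. For $p>6$ and intermediate accuracies, it is polynomially smaller than the bound given by the usual prox-function.

Finally, we decide for every Banach space whether the barrier occurs in its finite-dimensional subspaces. The best accuracy reachable with dimension-independent complexity is $O(\delta)$ if the space is superreflexive, and $\Theta(\sqrt\kappa\,\delta)$ if it is not.

## 1 The $(\delta,L,\mu)$-oracle in a normed space

Let $E$ be a finite-dimensional real space with a norm $\|\cdot\|$, and let $Q\subseteq E$ be closed and convex. We study the problem
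$$f^*=\min_{x\in Q}f(x),\tag{1.1}$$
with $f$ convex and continuous on $Q$. The coordinate $\ell_p$-norms are written $|\cdot|_p$.

### 1.1 Motivation and definitions

The following notion was introduced in [5] for Euclidean norms.

**Definition 1** A $(\delta,L,\mu)$-oracle for $f$ assigns to each $y\in Q$ an affine function $\ell_y$ such that
$$\frac\mu2\|x-y\|^2\le f(x)-\ell_y(x)\le\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q.\tag{1.2}$$

Put $\kappa=L/\mu$. In the Euclidean case, the gradient method contracts the gap by a constant factor every $O(\kappa)$ calls and has limiting error at most $\delta$. The fast gradient method needs $O(\sqrt\kappa)$ calls and has limiting error $O(\sqrt\kappa\,\delta)$. Theorem 8 of [5] shows that such a trade-off is necessary. Error increase thus appears as the price of speed, and it can be avoided by going slowly. We ask whether this remains true in other norms, and what the exact trade-off is.

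For $2\le p<\infty$, let $\mathcal C_p$ be the class of norms satisfying Clarkson's inequality
$$\Big\|\frac{x+z}2\Big\|^p+\Big\|\frac{x-z}2\Big\|^p\le\frac{\|x\|^p+\|z\|^p}2 ,\tag{1.3}$$
and let $\mathcal C_\infty$ be the class of all norms. The class $\mathcal C_2$ consists of the Euclidean norms. The class $\mathcal C_p$ contains these, the $\ell_p$-norms and the Schatten $p$-norms [14]. It is stable under taking subspaces and $\ell_p$-sums.

A method knows the norm, the set $Q$, a starting point $x_0\in Q$ and the numbers $\delta,L,\mu,\Delta,\epsilon$. It may be randomized, it queries points of $Q$, and only oracle calls are counted. An *instance* is a function $f$ with $f(x_0)-f^*\le\Delta$, together with a $(\delta,L,\mu)$-oracle.

**Definition 2** The complexity of $(E,Q,x_0)$ is the least $N$ for which some method making at most $N$ calls returns, on every instance and with probability at least $1/2$, a point $x\in Q$ with $f(x)-f^*\le\epsilon$. Its supremum over all $(E,Q,x_0)$ with norm in $\mathcal C_p$ is denoted by $N_p$. For a Banach space $X$, its supremum over all $(E,Q,x_0)$ with $E\subseteq X$ is denoted by $N_X$.

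We can multiply $f$ by a constant and dilate $Q$. Hence $N_p$ and $N_X$ depend on the parameters only through $\kappa$, $\delta/\epsilon$ and $\Delta/\epsilon$.

### 1.2 Main results

Throughout the paper we assume
$$\kappa\ge256,\qquad 0<8\delta\le\epsilon\le\Delta/4,\tag{1.4}$$
and we write
$$t=\frac{\kappa\delta}\epsilon,\qquad T_p(t)=\min\Big\{t^{p/2},\ \kappa t\,\max(1,t/\sqrt\kappa)^{p-2}\Big\}.$$

**Theorem 1** Assume (1.4).

1. For $2\le p<\infty$, with constants depending only on $p$,
$$N_p=\Theta\Big(\kappa^{\frac p{p+2}}\ln\frac\Delta\epsilon+T_p(t)\Big).$$
The lower bound $\Omega(T_p(t))$ holds already for quadratic functions on polytopes in $\ell_p$.
2. If $\epsilon\ge16\sqrt\kappa\,\delta$, then, with absolute constants,
$$N_\infty=\Theta\Big(\kappa\ln\frac\Delta\epsilon+\frac{\kappa^2\delta}\epsilon\Big).$$
3. If $\epsilon\le\sqrt\kappa\,\delta/100$, then $N_\infty=\infty$.

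The upper bounds are attained by deterministic methods.

Recall that a Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. The spaces $L_p$ with $1<p<\infty$ are superreflexive. The spaces $\ell_1$ and $\ell_\infty$, and the operators on $\ell_2$ with the nuclear or the spectral norm, are not.

**Theorem 2** Let $X$ be a Banach space and assume (1.4).

1. If $X$ is superreflexive, there are $p<\infty$ and $C$, depending only on $X$, such that
$$N_X\le C\Big(\kappa^{\frac p{p+2}}\ln\frac\Delta\epsilon+t^{p/2}\Big).$$
In particular, accuracy $8\delta$ is reachable with complexity polynomial in $\kappa$.
2. If $X$ is not superreflexive, then $N_X=\infty$ for $\epsilon\le\sqrt\kappa\,\delta/100$, and $N_X<\infty$ for $\epsilon\ge16\sqrt\kappa\,\delta$.

So no Banach space has an unavoidable error increase of order strictly between $1$ and $\sqrt\kappa$.

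These are statements about oracle calls. We do not claim that the auxiliary problems of the optimal method can be solved efficiently, and the hard instances of Section 4 have dimension at least exponential in the number of calls.

### 1.3 Relation to earlier work

The oracle without strong convexity comes from [4]. Methods lying between the gradient and the fast gradient method were proposed in [6]. Restarted versions for strongly convex problems [8] allow a non-Euclidean norm. As in [13], however, their bounds involve the growth constant of a strongly convex prox-function, and this constant depends on the dimension in general. The case $p=2$ of Theorem 1 is essentially known from [5, 6, 8].

Powers of a uniformly convex norm have served as prox-functions since [15]; see also [1, 7]. In [18] they are explicitly treated as inexactly strongly convex functions. The upper bound with $t^{p/2}$ in place of $T_p(t)$ combines these ideas with those of [6], and we claim no novelty for it. The lower bounds of [10] concern convex functions in $\ell_p$, and those of [7] concern sums of a smooth function and a known uniformly convex term. They are not stated under the two-sided condition (1.2). Theorem 1 shows that this condition can change the exponents.

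The contribution of this paper is the dependence on $\delta$: the second branch of $T_p$, the lower bound matching $T_p$, the barrier, and the description of the spaces in which it occurs.

### 1.4 Paper structure

Section 2 constructs three approximate prox-functions. Section 3 analyzes a method that can use any of them, and proves all the upper bounds. Section 4 proves the finite lower bounds. Section 5 establishes the barrier and describes the attainable pairs of speed and error increase.

## 2 Examples of approximate prox-functions

For a function $d$, denote its midpoint gap by
$$G_d(x,z)=\frac{d(x)+d(z)}2-d\Big(\frac{x+z}2\Big).$$
Applying (1.2) with $y=(x+z)/2$ at the three points $x,z,y$ gives, as in Theorem 1 of [5],
$$G_f(x,z)\ge\frac\mu8\|x-z\|^2-\delta.\tag{2.1}$$

In this section we fix $y_0\in Q$ and $R$ with $LR^2\ge2\delta$, and we put $Q_R=\{x\in Q:\|x-y_0\|\le R\}$.

**Definition 3** A prox-function with resolution $s>0$ and range $D$ is a lower semicontinuous convex function $d:Q_R\to[0,D]$ such that
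$$G_d(x,z)\ge\|x-z\|^2-s^2\qquad\forall x,z\in Q_R.$$

By convexity, only pairs with $\|x-z\|\ge s$ need to be checked.

### 2.1 A power of the norm

Suppose that $\varphi$ is a convex function on $E$ with
$$0\le\varphi(x)\le K\|x\|^p,\qquad G_\varphi(x,z)\ge\|x-z\|^p.\tag{2.2}$$
For a norm in $\mathcal C_p$ we can take $\varphi=2^p\|\cdot\|^p$. For every $s>0$, the function $d(x)=s^{2-p}\varphi(x-y_0)$ has resolution $s$ and range
$$D=K(R/s)^{p-2}R^2.\tag{2.3}$$

### 2.2 A reference function

The existence of an instance is already information on the geometry of $Q$. We fix, once and for all, one continuous convex function $F$ on $Q$ with a $(\delta,L,\mu)$-oracle $y\mapsto\ell^F_y$. If there is none, there is no instance to solve. This choice depends only on data known to the method, so evaluating $F$ costs no oracle call. The existence of a uniformly convex function is exploited in a similar spirit in [3], and prox-functions obtained by existence arguments appear in [22].

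By (1.2), $0\le F-\ell^F_{y_0}\le LR^2$ on $Q_R$. By (2.1), in any norm, the function $d=\frac8\mu(F-\ell^F_{y_0})$ is a prox-function with
$$s^2=8\delta/\mu,\qquad D=8\kappa R^2.\tag{2.4}$$

### 2.3 A reference function with finer resolution

For finite $p$, the two sources of curvature can be combined. The reference function acts at distances larger than $\sqrt{\delta/\mu}$, and the norm acts at smaller distances.

**Lemma 1** Let the norm belong to $\mathcal C_p$ with $p<\infty$, and put $\rho=2\sqrt{\delta/\mu}$. For every $s>0$ there is a prox-function with resolution $s$ and range
$$D=8p^2(1+2\rho/s)^{p-2}\kappa R^2.\tag{2.5}$$

*Proof.* Let $a,h\in E$ with $h\ne0$, and put $r=\|a\|+\|h\|$. The function $u\mapsto\frac{p^2}2r^{p-2}u^2-u^p$ is convex and nondecreasing on $[0,r]$. Its composition with the norm is therefore convex on the ball of radius $r$. Comparing midpoint gaps and using (1.3), we get
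$$\frac{\|a+h\|^2+\|a-h\|^2}2-\|a\|^2\ge\frac2{p^2}\,\frac{\|h\|^p}{(\|a\|+\|h\|)^{p-2}}.\tag{2.6}$$

Define on $Q$ the lower semicontinuous convex function
$$\Phi(x)=\sup_{y\in Q}\Big\{\ell^F_y(x)+\frac\mu4\|x-y\|^2\Big\}.$$
The term with $y=x$ is at least $F(x)-\delta$. Every term is at most $F(x)-\frac\mu4\|x-y\|^2$. Hence $\Phi\le F$, and the supremum may be restricted to $\|x-y\|\le\rho$.

Let $x,z\in Q$ with $\|x-z\|\ge s$, and let $m$ be their midpoint. For any $y\in Q$ with $\|m-y\|\le\rho$, apply (2.6) with $a=m-y$ and $h=(x-z)/2$:
$$\frac{\Phi(x)+\Phi(z)}2\ge\ell^F_y(m)+\frac\mu4\|m-y\|^2+\frac{\mu\|x-z\|^2}{8p^2(1+2\rho/s)^{p-2}}.$$
Taking the supremum over these $y$ shows that $G_\Phi(x,z)$ is at least the last term. Since $0\le\Phi-\ell^F_{y_0}\le LR^2$ on $Q_R$, we can take
$$d=\frac{8p^2}\mu(1+2\rho/s)^{p-2}\,(\Phi-\ell^F_{y_0}).\qquad\square$$

## 3 Intermediate gradient method with an approximate prox-function

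### 3.1 The method

The scheme is a constant-weight variant of the method of [6]. It has a parameter $\tau\in(0,1]$ and uses a prox-function $d$ on $Q_R$ with resolution $s$ and range $D$.

**Algorithm 1**

1. Set $\psi_0=\frac{L\tau^2}4d$ and choose $z_0\in\arg\min_{Q_R}\psi_0$.
2. For $k=0,\dots,N-1$:
   - Call the oracle at $\tau z_k+(1-\tau)y_k$, and denote its answer by $\ell_k$.
   - Set $\psi_{k+1}=\psi_k+\tau\ell_k$ and choose $z_{k+1}\in\arg\min_{Q_R}\psi_{k+1}$.
   - Set $y_{k+1}=\tau z_{k+1}+(1-\tau)y_k$.
3. Return $\bar y=\frac1N\sum_{k=1}^Ny_k$.

### 3.2 Convergence rate

By (1.2), $f$ is coercive on $Q$, so it has a minimizer $x^*$.

**Lemma 2** If $x^*\in Q_R$, then
$$f(\bar y)-f^*\le\frac{f(y_0)-f^*}{\tau N}+\frac{L\tau D}{4N}+\frac\delta\tau+\frac{L\tau s^2}2.\tag{3.1}$$

*Proof.* Let $\psi_k^*=\psi_k(z_k)$. The value of $\psi_k$ at the midpoint of $z_k$ and $z_{k+1}$ is at least $\psi_k^*$. Hence
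$$\psi_k(z_{k+1})\ge\psi_k^*+2G_{\psi_k}(z_{k+1},z_k)\ge\psi_k^*+\frac{L\tau^2}2\big(\|z_{k+1}-z_k\|^2-s^2\big).$$
The point $y_{k+1}$ differs from the query point by $\tau(z_{k+1}-z_k)$. So (1.2) gives
$$\begin{aligned}f(y_{k+1})&\le(1-\tau)\ell_k(y_k)+\tau\ell_k(z_{k+1})+\frac{L\tau^2}2\|z_{k+1}-z_k\|^2+\delta\\&\le(1-\tau)f(y_k)+\psi_{k+1}^*-\psi_k^*+\delta+\frac{L\tau^2s^2}2.\end{aligned}$$
We have $\psi_0^*\ge0$ and $\psi_N^*\le\psi_N(x^*)\le L\tau^2D/4+\tau Nf^*$. Summing over $k$ yields
$$\tau\sum_{k=1}^N(f(y_k)-f^*)\le f(y_0)-f^*+\frac{L\tau^2D}4+N\Big(\delta+\frac{L\tau^2s^2}2\Big).$$
Convexity of $f$ completes the proof. □

**Remark 1** The last two terms of (3.1) vary in opposite directions with $\tau$. With the prox-function (2.4), their sum is $\delta/\tau+4\kappa\tau\delta$, whose minimum is $4\sqrt\kappa\,\delta$. Section 5 shows that no method improves this order in general.

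### 3.3 Number of calls for a given target accuracy

Suppose that $f(y_0)-f^*\le\Gamma$, where $\Gamma\ge8\delta$. By (2.1),
$$\frac\mu8\|y_0-x^*\|^2\le\frac\Gamma2+\delta\le\Gamma.$$
Choose
$$R^2=\frac{8\Gamma}\mu,\qquad \frac{8\delta}\Gamma\le\tau\le1,\qquad s^2=\frac\Gamma{4L\tau},\qquad N=\Big\lceil\frac8\tau+16\kappa\tau\frac D{R^2}\Big\rceil.\tag{3.2}$$
Then $x^*\in Q_R$ and $LR^2\ge2\delta$. Each term of (3.1) is at most $\Gamma/8$, so $f(\bar y)-f^*\le\Gamma/2$.

Starting from $x_0$, we run one such stage for each $\Gamma=\Delta,\Delta/2,\dots$ larger than $\epsilon$. There are $O(\ln(\Delta/\epsilon))$ stages. Write $u=\kappa\delta/\Gamma$. These numbers double from one stage to the next and stay below $t$.

*Upper bound in Theorem 1(1).* Take $\tau=\max\{\kappa^{-p/(p+2)},8\delta/\Gamma\}$, and note that $R^2/s^2=32\kappa\tau$.

If the maximum is attained by its first entry, then (2.3) and (3.2) give $N=O(\kappa^{p/(p+2)})$.

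Otherwise $\kappa\tau=8u$ and $\rho^2/s^2=128u^2/\kappa$. The better of (2.3) and (2.5) then has
$$\frac D{R^2}=O\Big(\min\big\{u^{p/2-1},\ \kappa\max(1,u/\sqrt\kappa)^{p-2}\big\}\Big),$$
so $N=O(\kappa^{p/(p+2)}+T_p(u))$. Since $T_p(u)/u$ is nondecreasing, the sum of $T_p(u)$ over all stages is at most $2T_p(t)$. □

*Upper bound in Theorem 1(2).* Take $\tau=\max\{1/\kappa,8\delta/\Gamma\}$ and use (2.4). Its resolution is sufficient if $8\delta/\mu\le\Gamma/(4L\tau)$, that is, if $32\kappa\tau\delta\le\Gamma$. This holds for both values of $\tau$, because $\Gamma\ge16\sqrt\kappa\,\delta$. A stage costs $O(\kappa+\kappa u)$ calls, and summation gives the bound. This also proves the finiteness statement in Theorem 2(2). □

*Proof of Theorem 2(1).* By Pisier's theorem [19], a superreflexive space has an equivalent norm $\|\cdot\|'$ such that, for some $p\in[2,\infty)$ and $c>0$, the midpoint gap of $(\|\cdot\|')^p$ at $(x,z)$ is at least $c(\|x-z\|')^p$. A multiple of this function satisfies (2.2) on all of $X$. Repeat the proof for Theorem 1(1), using only (2.3). □

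**Remark 2** Let $Q$ be a cone, for example $Q=E$. Then $a^{-2}F(a\,\cdot)$ has a $(\delta/a^2,L,\mu)$-oracle on $Q$ for every $a\ge1$. The range $8\kappa R^2$ is therefore available at every resolution. Consequently, on a cone, $O(\kappa\ln(\Delta/\epsilon)+\kappa^2\delta/\epsilon)$ calls suffice in any norm and for all $\epsilon\ge8\delta$. The barrier requires both a non-Euclidean norm and constraints.

## 4 Lower bounds on the number of calls

### 4.1 An oracle that hides a branch of a tree

Consider a rooted tree of depth $n$ in which every internal node has $b$ children. Let $V$ be the set of non-root nodes, and let $E=\mathbb R^V$. With the convention $x(\mathrm{root})=1$, define
$$Q=\Big\{x\ge0:\ \sum_{v'\text{ child of }v}x(v')\le x(v)\ \text{ for every internal node }v\Big\},\qquad x_0=0.$$
For a branch $\pi=(v_1,\dots,v_n)$, write $x_\pi=(x(v_1),\dots,x(v_n))$, and let $x_\perp$ collect the other coordinates. For $x\in Q$, the vector $x_\pi$ is nonincreasing with entries in $[0,1]$. The indicator $\mathbf 1_\pi$ of the branch belongs to $Q$.

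All the objectives of this section have the form
$$f_\pi(x)=P(x_\pi)+c\,|x_\perp|_2^2,$$
where $c>0$ and $P$ is a convex quadratic polynomial on $\mathbb R^n$. Let $S$ be the homogeneous quadratic part of $f_\pi$. We use the following condition, with a constant $M\ge0$.

**(H)** If $u\in[0,1]^n$ is nonincreasing and $u_k=\dots=u_n=0$, then $\partial_iP(u)\le0$ for all $i>k$, and $\sum_{i>k}|\partial_iP(u)|\le M$.

Monotonicity along the branch lets the oracle move these negative derivatives to the node $v_k$, and so reveal nothing about later nodes. The probabilistic part of the next proof is a standard argument; see for instance [23].

**Lemma 3** Assume (H) and let $\xi>0$. For $b$ large enough, each $f_\pi$ can be given answers $y\mapsto\ell_y$ with the following properties.

1. For $x,y\in Q$ and $h=x-y$,
$$S(h)\le f_\pi(x)-\ell_y(x)\le S(h)+M|h|_\infty+\xi.\tag{4.1}$$
2. For every randomized method making fewer than $n$ calls, there is a branch $\pi$ for which the output $x$ satisfies $x(v_n)\le\xi$ with probability larger than $1/2$.

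*Proof.* Let $\eta\in(0,\xi]$ be small. Write $u=y_\pi$ and $w=x_\pi$. If every entry of $u$ exceeds $\eta$, let $\ell_y$ be the tangent of $f_\pi$ at $y$, lowered by $\xi/2$. Then (4.1) is clear.

Otherwise let $k$ be the first index with $u_k\le\eta$. Put $\hat u=(u_1,\dots,u_{k-1},0,\dots,0)$ and $a=\nabla P(\hat u)$, and define
$$\ell_y(x)=P(\hat u)+\sum_{i<k}a_i(w_i-u_i)+w_k\sum_{i\ge k}a_i+c\sum_{v\notin\{v_1,\dots,v_k\}}\big(2y(v)x(v)-y(v)^2\big)-\frac\xi2 .$$
This answer is determined by $y$ and $v_1,\dots,v_k$. If $P_2$ is the homogeneous quadratic part of $P$, then
$$f_\pi(x)-\ell_y(x)=P_2(w-\hat u)+c|h_\perp|_2^2+\sum_{i>k}|a_i|(w_k-w_i)-c\sum_{i>k}(2u_iw_i-u_i^2)+\frac\xi2 .$$
We have $u_i\le\eta$ for $i\ge k$. Hence the first two terms add up to $S(h)+O(\eta)$, and the fourth is $O(\eta)$. The third lies between $0$ and $Mw_k\le M(|h|_\infty+\eta)$. The implied constants depend on $P$, $c$ and $n$, but not on $b$. So (4.1) holds for a small $\eta$ independent of $b$.

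For the second property, choose $\pi$ uniformly at random and fix the random seed of the method. We may assume that it makes exactly $n-1$ queries $y^1,\dots,y^{n-1}$, and we call its output $y^n$. Let $A_j$ be the event that $y^i(v_i)\le\eta$ for all $i\le j$.

On $A_j$, the first $j$ answers involve only $v_1,\dots,v_j$. By induction, the event $A_{j-1}$ is determined by $v_1,\dots,v_{j-1}$, and on this event so is $y^j$. Given these nodes, $v_j$ is uniform among $b$ nodes whose total $y^j$-mass is at most $1$. Thus $\Pr(A_{j-1}\setminus A_j)\le1/(b\eta)$.

For $b>2n/\eta$ we obtain $\Pr(A_n)\ge1-n/(b\eta)>1/2$. Averaging over the seed gives a branch with the required property. □

### 4.2 The error term for finite $p$

We prove that $N_p=\Omega(T_p(t))$. Normalize $\epsilon=1$, so that $t=\kappa\delta$ and $\Delta\ge4$. Put
$$\nu=\frac{51}t,\qquad r=\sqrt{\frac\delta{4\nu}}=\frac t{\sqrt{204\kappa}},\qquad c=2\nu\max(1,r)^{2-p}.$$
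Let $n=2^m$ be the largest power of two with
$$n\le\min\Big\{(4p^2\nu)^{-p/2},\ \frac\kappa{51c}\Big\}.\tag{4.2}$$
The right-hand side is $\Theta(T_p(t))$. If it is smaller than $2$, the desired bound follows from (4.8) below, so we assume that it is at least $2$.

We use a norm of the kind introduced by Rosenthal [21]:
$$\|h\|^p=|h|_p^p+\big(\sqrt{c\delta}\,|h|_2\big)^p.\tag{4.3}$$
It belongs to $\mathcal C_p$.

**The objective.** For $0\le j\le m$, let $\omega_j=(2^j/n)^{1/p}$. Then
$$W:=\sum_j\omega_j\le(1-2^{-1/p})^{-1}\le2p.$$
For $z=(z_0,\dots,z_n)$, let $D_jz$ be the vector of the differences $z_{(i+1)2^j}-z_{i2^j}$, $0\le i<n/2^j$. Define
$$B(z)=\frac1W\sum_{j=0}^m\omega_j|D_jz|_2^2,\qquad P(w)=B(1,w)+\frac1n|w|_2^2-3w_n .$$

Condition (H) holds with $M=5$. Indeed, at a point $u$ as in (H), a difference contributes to a derivative $\partial_iP$ with $i>k$ only if its left index is below $k$ and its right index is $i$. There is at most one such difference on level $j$, and its contribution lies in $[-2\omega_j/W,0]$. The linear term contributes at most $3$ in absolute value, with a negative sign.

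We have $f_\pi(0)=1$, $f_\pi(\mathbf 1_\pi)=-2$ and $f_\pi(x)\ge-3x(v_n)$. So the initial gap is at most $4$, and every point with $x(v_n)<1/3$ has gap larger than $\epsilon=1$. We apply Lemma 3 with $\xi=\delta/4$. It remains to verify (1.2).

**The lower inequality.** Let $z_0=0$. The binary expansion of $i$ writes $z_i$ as a sum of differences, at most one from each level. Each difference of level $j$ is used by at most $2^j$ indices $i$. By the triangle and Cauchy–Schwarz inequalities,
$$|z|_p\le\sum_j2^{j/p}|D_jz|_p\le n^{1/p}\sum_j\omega_j|D_jz|_2\le n^{1/p}W\sqrt{B(z)}.$$
Let $h\in Q-Q$. Since $\nu c\delta=51c/\kappa$, this estimate, (4.2) and $\kappa\ge102$ give
$$\nu|h_\pi|_p^2\le B(0,h_\pi),\qquad \nu c\delta\,|h_\pi|_2^2\le\frac1n|h_\pi|_2^2,\qquad \nu c\delta\,|h_\perp|_2^2\le\frac c2|h_\perp|_2^2 .$$

Moreover $|h|_\infty\le1$, so $|h_\perp|_2^2\ge\max\{|h_\perp|_p^2,|h_\perp|_p^p\}$. Distinguishing the cases $|h_\perp|_p\le r$ and $|h_\perp|_p>r$, we find
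$$\nu|h_\perp|_p^2\le\frac c2|h_\perp|_2^2+\frac\delta4 .$$
Since $\|h\|^2\le|h_\pi|_p^2+|h_\perp|_p^2+c\delta|h|_2^2$, these four inequalities add up to
$$\nu\|h\|^2\le S(h)+\frac\delta4.\tag{4.4}$$

**The upper inequality.** The vector $(0,h_\pi)$ is a difference of two nonincreasing sequences in $[0,1]$. Hence $|D_j(0,h_\pi)|_1\le2$ and $|D_j(0,h_\pi)|_\infty\le2|h|_\infty$, which gives $B(0,h_\pi)\le4|h|_\infty$. Also $|h_\pi|_2^2/n\le|h|_\infty$. Therefore
$$S(h)+5|h|_\infty\le10|h|_\infty+c|h|_2^2\le\frac\delta2+\frac{51}\delta\|h\|^2.\tag{4.5}$$

By (4.1), (4.4) and (4.5), the answers $\ell_y-\delta/4$ form a $(\delta,102/\delta,2\nu)$-oracle. Its condition number is $51/(\nu\delta)=\kappa$. By Lemma 3, at least $n$ calls are necessary.

**Transfer to $\ell_p$.** The space (4.3) is a subspace of $\ell_p\oplus_p\ell_2$. By Dvoretzky's theorem, a finite-dimensional Euclidean space embeds into a finite-dimensional $\ell_p$ with distortion at most $\sqrt2$. So does the space (4.3), and this at most doubles the condition number. Perform the construction with $\kappa/2\ge102$ in place of $\kappa$. This changes $T_p$ by a factor depending only on $p$, and gives the lower bound for quadratic functions on a polytope in $\ell_p$. □

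### 4.3 The logarithmic term

Here $2\le p\le\infty$, and $p/(p+2)$ means $1$ for $p=\infty$. We place a tridiagonal quadratic of the classical kind [16, 17] on the hidden branch.

For $\gamma\ge2$, put $\lambda=\frac{\gamma-1}{\gamma+1}$ and
$$e(\alpha,\beta)=\frac\gamma4(\alpha-\beta)^2+\frac1{4\gamma}(\alpha+\beta)^2=\frac{\alpha^2-\beta^2}2+\frac{(\beta-\lambda\alpha)^2}{1-\lambda^2}.$$
Define
$$H_0(w)=\frac{w_1^2+w_n^2}2+\sum_{i<n}e(w_i,w_{i+1})=w_1^2+\sum_{i<n}\frac{(w_{i+1}-\lambda w_i)^2}{1-\lambda^2},$$
and $H(h)=H_0(h_\pi)+|h_\perp|_2^2$.

The norm must be comparable with $H$ without depending on $\pi$. Let $V_\sigma(h)$ be the sum of the squared increments of $h$ between consecutive nodes of a branch $\sigma$. Define a norm, reminiscent of James's tree space [12], by
$$J(h)^2=\max\Big\{|h|_\infty^2,\ \frac1\gamma|h|_2^2,\ \frac16\max_\sigma V_\sigma(h)\Big\}.$$

**Lemma 4** For every branch $\pi$,
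$$J(h)^2\le H(h)\le\tfrac52\gamma J(h)^2,\qquad J(h)\le|h|_2\le\sqrt\gamma\,J(h).\tag{4.6}$$

*Proof.* We have $e(\alpha,\beta)\ge|\alpha^2-\beta^2|/2$. Telescoping from both ends gives $H_0(w)\ge w_j^2$ for every $j$, and so $H(h)\ge|h|_\infty^2$. From $e\ge(\alpha^2+\beta^2)/(2\gamma)$ we get $H(h)\ge|h|_2^2/\gamma$.

From $e\ge(\alpha-\beta)^2/4$ we get $V_\pi(h)\le4H_0(h_\pi)$. Any other branch $\sigma$ shares an initial segment with $\pi$, possibly empty, and never meets $\pi$ again. Therefore
$$V_\sigma(h)\le V_\pi(h)+2|h_\pi|_\infty^2+4|h_\perp|_2^2\le6H(h).$$
This proves $J^2\le H$.

Next, $e\le(\alpha^2+\beta^2)/2+\gamma(\alpha-\beta)^2/4$ gives
$$H(h)\le|h|_2^2+\frac\gamma4V_\pi(h)\le\tfrac52\gamma J(h)^2.$$
The last two inequalities follow from the definition of $J$ and from $V_\sigma(h)\le4|h|_2^2$. □

To obtain a norm in $\mathcal C_p$, we use a standard fact on complex interpolation [2, 20]. Let $J\le|\cdot|_2$ be a norm on $\mathbb C^V$, and let $\theta=2/p\in(0,1)$. Then the interpolation norm $[J,|\cdot|_2]_\theta$ satisfies (1.3) and
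$$J(h)\le\|h\|\le J(h)^{1-\theta}|h|_2^\theta.$$
Here (1.3) results from interpolating the map $(x,z)\mapsto(\frac{x+z}2,\frac{x-z}2)$. This map has norm at most $1$ on the $\ell_\infty$-sum of two copies of $J$, and norm $2^{-1/2}$ on the Euclidean sum.

Extend our $J$ to complex vectors using moduli, interpolate, and restrict to $\mathbb R^V$. For $p=2$ take $|\cdot|_2$, and for $p=\infty$ take $J$. In all cases, (4.6) gives a norm in $\mathcal C_p$, independent of $\pi$, with
$$\gamma^{-2/p}\|h\|^2\le H(h)\le\tfrac52\gamma\|h\|^2.\tag{4.7}$$

Now normalize $\Delta=1$ and choose $\gamma=(2\kappa/5)^{p/(p+2)}$. Let $f_\pi(x)=H(x)-2x(v_1)$. Condition (H) holds with $M=0$. By (4.1) and (4.7), any $\xi\le\delta$ gives an oracle with accuracy $\delta$ and condition number $\kappa$.

The minimizer $x^*$ has $x^*(v_i)=\lambda^{i-1}$ and $x^*_\perp=0$. It lies in $Q$, and the initial gap is $1$. Moreover,
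$$f_\pi(x)-f_\pi^*=H(x-x^*)\ge(x(v_n)-\lambda^{n-1})^2.$$
Let $n$ be the largest integer with $\lambda^{2(n-1)}>\epsilon$. For $\xi$ small enough, Lemma 3 shows that $n$ calls are necessary. Since $\ln(1/\lambda)\le4/\gamma$, we obtain
$$N_p\ge\frac18\Big(\frac{2\kappa}5\Big)^{\frac p{p+2}}\ln\frac\Delta\epsilon.\tag{4.8}$$
Together with Section 4.2, this completes the proof of Theorem 1(1). □

### 4.4 The error term for arbitrary norms

We prove that $N_\infty=\Omega(\kappa t)$. For $t<18$ this follows from (4.8). Otherwise, normalize $\epsilon=1$, use the norm $J$, and put
$$\gamma=\frac\kappa5,\qquad n=1+\Big\lfloor\frac{\gamma t}{18}\Big\rfloor,\qquad U=H(\mathbf 1_\pi)=1+\frac{n-1}\gamma\le\frac t9 .$$

Let $f_\pi(x)=H(x)/U-3x(v_n)$. Condition (H) holds with $M=3$. We have $f_\pi(0)=0$, $f_\pi(\mathbf 1_\pi)=-2$ and $f_\pi(x)\ge-3x(v_n)$. So the initial gap is at most $3$, and points with $x(v_n)<1/3$ have gap larger than $1$.

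Apply Lemma 3 with $\xi=\delta/2$. By (4.6) and the inequality $3|h|_\infty\le\frac\delta2+\frac9{2\delta}J(h)^2$,
$$\frac1UJ(h)^2\le f_\pi(x)-\ell_y(x)\le\Big(\frac{5\gamma}{2U}+\frac9{2\delta}\Big)J(h)^2+\delta.$$
The condition number is $\frac52\gamma+\frac{9U}{2\delta}\le\kappa$. Hence $N_\infty\ge n\ge\kappa t/90$. Together with (4.8), this completes the proof of Theorem 1(2). □

## 5 Lower bound on error increase

### 5.1 The barrier

We use James's characterization of superreflexivity [11], in the following form. If $X$ is not superreflexive, then for every $n$ there are vectors $e_1,\dots,e_n\in X$ of norm at most $1$ and functionals $\phi_1,\dots,\phi_n$ of norm at most $2$ such that
$$\phi_j(e_i)=1\ \text{ for }j\le i,\qquad \phi_j(e_i)=0\ \text{ for }j>i.$$

*Proof of Theorem 2(2) and Theorem 1(3).* Finiteness was proved in Section 3.3. Assume $\epsilon\le\sqrt\kappa\,\delta/100$ and normalize $\epsilon=1/4$. Then $\Delta\ge1$ and $\kappa\ge625/\delta^2$.

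The vectors $e_i$ are linearly independent. Let $E$ be their span and $Q$ their convex hull, whose diameter is at most $2$. For $x=\sum_i\alpha_ie_i$ and $I\subseteq\{1,\dots,n\}$, write $m_I(x)=\sum_{i\in I}\alpha_i$. If $I$ is an interval, then $m_I$ is a difference of two of the functionals $\phi_j$, with $\phi_{n+1}=0$. Its norm is thus at most $4$.

Consider the $n$ linear objectives $f_i=-m_{\{i\}}$. Their gaps on $Q$ are at most $1$. Their sets of $\epsilon$-solutions, $\{x\in Q:m_{\{i\}}(x)\ge3/4\}$, are pairwise disjoint.

For each $y\in Q$, we fix a partition of $\{1,\dots,n\}$ into intervals, each of which is a singleton or has $m_I(y)\le\delta/4$. First make singletons of the indices of mass larger than $\delta/8$. Then cut each remaining run greedily into maximal intervals of mass at most $\delta/4$. Every interval except the last one of its run has mass larger than $\delta/8$. So there are at most $K=1+24/\delta$ intervals, whatever the value of $n$.

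The oracle for $f_i$ answers $\ell_y=-m_I-\delta/4$, where $I$ is the interval of this partition that contains $i$. For $x\in Q$,
$$f_i(x)-\ell_y(x)=m_{I\setminus\{i\}}(x)+\frac\delta4\ge\frac\delta4\ge\frac\delta{16}\|x-y\|^2 .$$
The functional $m_{I\setminus\{i\}}$ has norm at most $8$, and its value at $y$ is at most $\delta/4$. Therefore
$$f_i(x)-\ell_y(x)\le\frac\delta2+8\|x-y\|\le\delta+\frac{32}\delta\|x-y\|^2 .$$
This is a $(\delta,64/\delta,\delta/8)$-oracle, and its condition number is $512/\delta^2\le\kappa$.

Each query has at most $K$ possible answers. For a fixed random seed, a method making $N$ calls therefore has at most $K^N$ possible outputs, and each output solves at most one of the $n$ problems. Success with probability $1/2$ requires $K^N\ge n/2$. Since $n$ is arbitrary, $N_X=\infty$. Taking $X=\ell_1$ gives Theorem 1(3). □

**Remark 3** This proof gives a lower bound logarithmic in the dimension. In $\ell_\infty$ the bound is almost linear. Take $Q=[-1,1]^n$ and the $2^n$ objectives $\max_i(1-\sigma_ix_i)/2$, with $\sigma\in\{-1,1\}^n$. Let the oracle return an active affine piece lowered by $\delta/4$. The two oracle inequalities above hold with the same constants, the sets of $\frac14$-solutions are disjoint, and each query has at most $2n$ answers. So at least $(n-1)/\log_2(2n)$ calls are needed below the barrier.

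### 5.2 Attainable pairs of speed and error increase

Call a pair $(a,b)$, with $b\ge0$, *attainable in $\mathcal C_p$* if there is a constant $C$ such that $N_p\le C\kappa^a\ln(\Delta/\epsilon)$ whenever (1.4) holds and $\epsilon\ge C\kappa^b\delta$.

**Corollary 1** For $2\le p<\infty$, the pair $(a,b)$ is attainable in $\mathcal C_p$ if and only if
$$a\ge\max\Big\{\frac p{p+2},\ \min\Big\{\frac p2(1-b),\ 2-b+(p-2)\max\big(\tfrac12-b,0\big)\Big\}\Big\}.$$
It is attainable in $\mathcal C_\infty$ if and only if $b\ge\frac12$ and $a\ge\max\{1,2-b\}$.

*Proof.* Sufficiency follows from Theorem 1 and the monotonicity of its bounds in $t$. For necessity, take $\Delta=4\epsilon$ and $\epsilon=\max(C,8)\kappa^b\delta$, and let $\kappa\to\infty$. □

We single out four cases.

- **Euclidean norms.** The conditions are $a\ge\frac12$ and $a+b\ge1$. The second is the inequality $q_2\ge1-p_2$ of Theorem 8 in [5].
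- **The two extremes for finite $p$.** The fastest methods have $a=p/(p+2)$, and their error increases by a factor of order at least $\kappa^{p/(p+2)}$. Methods without error increase need of the order of $\kappa^{p/2}$ calls.
- **The transition at $p=6$.** For $p\le6$ we always have $T_p(t)=t^{p/2}$, so the power of the norm is an optimal prox-function. For $p>6$, Lemma 1 gives a smaller error term exactly when $\kappa^{2/(p-2)}<t<\kappa^{(p-4)/(p-2)}$. At $\epsilon=\sqrt\kappa\,\delta$, it replaces $\kappa^{p/4}$ by $\kappa^{3/2}$.
- **Arbitrary norms.** The fastest methods increase the error by a factor of order at least $\kappa$. Slowing down to $\kappa^{3/2}$ calls reduces this factor to $\sqrt\kappa$, and no dimension-independent number of calls reduces its order further.

All our lower bounds use constraints. Remark 2 shows that unconstrained problems can be strictly easier, and we have not determined their exact complexity.
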